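\documentclass[leqno,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Networked control systems with scheduled sensors and actuators, large delays and packet disordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear plant under static output feedback is controlled over two lossless networks, one for its sensors and one for its actuators. Each network runs the Try-Once-Discard (TOD) or the Round-Robin (RR) protocol. The delays are bounded but may exceed the sampling intervals, and packets may overtake each other, the receiver keeping the newest sample of every node. We derive Linear Matrix Inequalities (LMIs) for input-to-state stability of this system. When only the sensors are scheduled and packets arrive in order, these LMIs are feasible whenever the TOD or the RR conditions of Liu, Fridman and Hetel are. We then show that the new conditions depend on the number $N$ of nodes in the best possible way, up to absolute constants, in the following sense. In the worst case over a normalized class of plants with $N$ sensors and $N$ actuators, the allowable delay-free transmission interval is of order $1/(N\log N)$. Under fast sampling, the allowable delay is of order $1/\log N$ with disordering and of order $1$ without it. The logarithm is absent when only the sensors are scheduled.
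\end{abstract}

\section{Introduction}

In a Networked Control System (NCS) the feedback loop is closed through packet networks. If several nodes share a network, a protocol decides which of them transmits. The two standard choices are Round-Robin (RR), which serves the nodes cyclically, and Try-Once-Discard (TOD), which serves the node whose signal is farthest from its last transmitted value \cite{WYB}.

Stability under these protocols has been studied by hybrid system methods \cite{NT,HTWN} and by discrete-time methods \cite{DHWH}, with delays absent or shorter than the sampling intervals. Longer delays were treated by the time-delay approach, first under RR \cite{LFH12}. Liu, Fridman and Hetel \cite{LFH} then obtained Linear Matrix Inequalities (LMIs) for Input-to-State Stability (ISS) under both protocols and for any number $N$ of sensors. They assume that only the sensors are scheduled and that packets arrive in the order in which they were sent, and they name actuator scheduling and packet disordering among the problems left open. Their method was carried over to decentralized systems in \cite{FF} and refined in discrete time in \cite{LSFX}, again for sensor scheduling. Nonlinear systems with protocols and large delays are analyzed in \cite{TH,YC}, and disordering is studied, in other network models, in \cite{LZYLC,WZ}.

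Scheduling the actuators creates a specific difficulty when the controller has direct feedthrough, as static feedback does: the signal offered to the second protocol jumps at every sensor update. The closest results on this point are \cite{NPNHH,HPNNH}, which concern networks without delays. To our knowledge, this cascade has not been analyzed with large delays and disordering, and the true dependence of its stability region on $N$ has not been determined.

In this paper we consider a linear plant under static output feedback, with separate lossless networks for the sensors and the actuators. The results are as follows.
\begin{enumerate}
\item Theorem \ref{thm:main} gives LMIs for ISS when each network runs TOD or RR, with bounded but possibly large delays and with disordering.
\item The stability conclusions of both theorems of \cite{LFH} are special cases, with the same decay rate and the same protocol weights (Corollary \ref{cor:compare}). Moreover, the TOD conditions of \cite{LFH} turn out to guarantee ISS under disordering. For in-order delivery, the milder RR conditions guarantee ISS under TOD for every $N$; in \cite{LFH} this is shown for $N=2$ and for the plant state only.
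\item For a normalized class of plants, Theorem \ref{thm:order} determines the worst-case allowable transmission interval (at zero delay) and the worst-case allowable delay (under fast sampling) up to absolute constants. Scheduling $N$ actuators reduces the former by a factor of order $\log N$. It reduces the latter by such a factor if, and only if, disordering is allowed. The guarantees come from Theorem \ref{thm:main}, and the obstructions are explicit periodic solutions.
\end{enumerate}

We do not use reset equations or discontinuous functionals. A counting argument, which refines the pigeonhole argument of Walsh, Ye and Bushnell \cite{WYB}, bounds the TOD error by non-overlapping increments of the transmitted signal. On the actuator side these increments are controlled by a square-variation form of the Rademacher--Menshov inequality, due to A.~Lewko and M.~Lewko \cite{LL}. We prove a version with a small explicit constant. The resulting error bounds enter the Lyapunov analysis as integral quadratic constraints, as is done for unscheduled links in, e.g., \cite{CKF}.

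\medskip
{\bf Notation:} $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $|v|_Q^2=v^TQv$. Inequalities between symmetric matrices are in the sense of quadratic forms, and $*$ marks a block determined by symmetry. Every node has a weight matrix, and $\|z_i\|$ is the correspondingly weighted norm of a vector $z_i$ belonging to node $i$. For a finite sequence $f$ of such vectors,
$$
\Var_1(f)=\sum_p\|f(p)-f(p-1)\|,\qquad
\Var_2(f)^2=\max_{p_0<p_1<\cdots}\sum_l\|f(p_l)-f(p_{l-1})\|^2 .
$$
For integers $\nu\ge1$ and $p$ we put
\begin{equation}\label{L}
\kappa_\nu(p)=\frac1{\nu\sin\big((p+\frac12)\pi/\nu\big)},\qquad
L_\nu=\sum_{p=0}^{\nu-1}\kappa_\nu(p).
\end{equation}
Thus $L_1=1$, $L_2=\sqrt2$, $L_3=5/3$, and $L_\nu=\frac2\pi\ln\nu+O(1)$. Theorem and table numbers of \cite{LFH} refer to its arXiv version.

\section{Problem formulation}

\subsection{The plant and the communication links}

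The plant is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+B\tilde u(t)+D\omega(t),\qquad y(t)=Cx(t),\qquad t\ge0,
\end{equation}
where $\omega$ is an essentially bounded disturbance. The output $y=\col\{y_1,\dots,y_N\}$ is split among $N\ge2$ sensor nodes, and the input $\tilde u$ among $M\ge1$ actuator nodes. Nodes may carry vectors.

Both networks are described by the same model. A \emph{link} with $n$ nodes and input $z=\col\{z_1,\dots,z_n\}$ has slots at instants $0=s_0\le s_1\le\cdots$, with $s_k\to\infty$. Several slots may share an instant, as in a frame. In slot $k$ one node $i_k$ is served: packet number $k$, containing $z_{i_k}(s_k)$, is sent, and it arrives at time $t_k$. The \emph{sender register} is updated by
$$
\hat z^{\,k}_{i_k}=z_{i_k}(s_k),\qquad \hat z_i^{\,k}=\hat z_i^{\,k-1}\quad(i\ne i_k),
$$
from an arbitrary initial value $\hat z^{\,-1}$. We write $\hat z(t)$ for its value after the last slot with $s_k\le t$. The \emph{receiver register} $\tilde z_i(t)$ is the content of the highest-numbered packet of node $i$ that has arrived by time $t$, or $\hat z_i^{\,-1}$ if there is none. This requires sequence numbers, but no synchronized clocks.

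The timing of the link is subject to
\begin{equation}\label{timing}
s_{k+1}-s_k\le h,\qquad t_k-s_k\ge\eta\ge0,\qquad t_0\le\tau,\qquad t_{k+1}-s_k\le\tau .
\end{equation}
The second and the last inequality give $s_{k+1}-s_k\le\tau-\eta$, so we assume $0<h\le\tau-\eta$. The sequence $t_k$ need not be monotone. If it is nondecreasing, the link is called \emph{in-order}.

For $t\ge\tau+(n-1)h$ define the nondecreasing functions
$$
k(t)=\max\{k:\ t_0,\dots,t_k\le t\},\quad r(t)=\max\{s_k:\ t_k\le t\},\quad a(t)=s_{k(t)-n+1}.
$$
Since $t<t_{k(t)+1}\le s_{k(t)}+\tau$, we have $s_{k(t)}>(n-1)h$. Hence $k(t)\ge n$, so $a(t)$ is well defined, and
\begin{equation}\label{window}
t-\tau<s_{k(t)}\le r(t)\le t-\eta,\qquad a(t)\ge s_{k(t)}-(n-1)h .
\end{equation}
The amount of disordering is measured by a number $d\in[0,\tau-\eta]$ such that
\begin{equation}\label{d}
r(t)-s_{k(t)}\le d .
\end{equation}
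An in-order link admits $d=0$. By \eqref{window}, every link admits $d=\tau-\eta$.

The sensor link (superscript $s$) has input $y$ and registers $\hat y,\tilde y$. The controller is
\begin{equation}\label{controller}
u(t)=K\tilde y(t).
\end{equation}
The actuator link (superscript $a$) has input $u$ and registers $\hat u,\tilde u$. The timings of the two links are unrelated. Simultaneous events are processed in the order: sensor slots, sensor arrivals, actuator slots, actuator arrivals.

We also consider the system \emph{without actuator link}. In that case $\tilde u=u$, $r^a(t)=t$ and $h^a=\eta^a=\tau^a=0$. If in addition the sensor link is in-order, we recover the setting of \cite{LFH}.

\subsection{Scheduling protocols}

The sensor nodes have weights $Q_i>0$ and the actuator nodes have weights $W_j>0$. Put $Q=\diag\{Q_1,\dots,Q_N\}$ and $W=\diag\{W_1,\dots,W_M\}$.

\begin{defi}
A link runs the TOD protocol if, for all $k$ and $i$,
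$$
\|\hat z_{i_k}^{\,k-1}-z_{i_k}(s_k)\|\ge\|\hat z_i^{\,k-1}-z_i(s_k)\| ,
$$
ties being resolved arbitrarily. It runs the RR protocol if every node is served once in any $n$ consecutive slots.
\end{defi}

Throughout, each link runs one of these protocols, not necessarily the same one. As in \cite{LFH}, the weights are decision variables of the LMIs. Under RR they are used only in the analysis. Multiplying all weights of a link by one positive number does not change TOD.

\subsection{The time-delay model}

Set
\begin{equation}\label{constants}
\begin{gathered}
\eta_m=\eta^s+\eta^a,\qquad \tau_M=\tau^s+\tau^a,\qquad \ell=\tau_M-\eta_m,\\
\tau_*=\tau_M+(N-1)h^s+(M-1)h^a,\\
\Theta=\tau_*-\eta_m,\qquad \theta=(N-1)h^s+d^s .
\end{gathered}
\end{equation}
Note that $0<\theta\le\Theta$. Let $\eps(\vt)=\tilde y(\vt)-y(r^s(\vt))$, and for $t\ge\tau_*$ let
$$
e(t)=\eps(r^a(t)),\qquad w(t)=\tilde u(t)-u(r^a(t)),\qquad \tau(t)=t-r^s(r^a(t)).
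$$
Then $\tau(t)\in[\eta_m,\tau_M]$ by \eqref{window}, and the closed loop satisfies
\begin{equation}\label{closed}
\dot x(t)=Ax(t)+BKCx(t-\tau(t))+BKe(t)+Bw(t)+D\omega(t),\qquad t\ge\tau_* .
\end{equation}
At every $t$ at least one block $e_i(t)$ vanishes, namely that of the sender of the highest-numbered sensor packet received by time $r^a(t)$. Without actuator link, $w=0$.

\begin{defi}
Let $X=\col\{x,\hat y,\tilde y,\hat u,\tilde u\}$ and $X_0=\col\{x(0),\hat y^{\,-1},\hat u^{\,-1}\}$, the actuator registers being omitted if there is no actuator link. The NCS is ISS with decay rate $\alpha>0$ if there is $c>0$ such that
$$
|X(t)|^2\le c\,\ex^{-2\alpha t}|X_0|^2+c\,\Delta(t)^2,\qquad
\Delta(t)=\operatorname*{ess\,sup}_{[0,t]}|\omega|,
$$
for all $t\ge0$, all $X_0$ and $\omega$, and all admissible timings and protocol decisions.
\end{defi}

Section \ref{sec:main} derives LMIs for this property. Section \ref{sec:compare} compares them with those of \cite{LFH}, and Section \ref{sec:order} studies their dependence on $N$.

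\section{ISS under TOD/RR protocols on both links}\label{sec:main}

The first lemma shows that the error of either protocol is controlled by the last $n$ slots, even though TOD may leave a node unserved for an arbitrarily long time. No regularity of the input is needed.

\begin{lem}\label{lem:match}
Consider a link with $n$ nodes and let $k\ge n-1$. For every node $i$ there are a node $\pi(i)$ and instants $s_{k-n+1}\le p_i\le q_i\le s_k$ such that
\begin{equation}\label{match}
\|\hat z_i^{\,k}-z_i(q_i)\|\le\|z_{\pi(i)}(q_i)-z_{\pi(i)}(p_i)\|,
\end{equation}
and the $2n$ sets $\{\pi(i)\}\times(p_i,q_i]$ and $\{i\}\times(q_i,\infty)$, $i=1,\dots,n$, are pairwise disjoint.
\end{lem}

\begin{proof}
Consider the $n$ slots $k-n+1,\dots,k$. If node $i$ is served in one of them, let $\pi(i)=i$ and let $p_i=q_i$ be the instant of its last service among them. Both sides of \eqref{match} are then zero. Under RR this covers all nodes.

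Under TOD, call one of these slots a \emph{repeat} if its node was served in an earlier one of them. There are $n$ slots and $n$ nodes, so there are as many repeats as unserved nodes. Fix a bijection between the two sets. Suppose that the unserved node $i$ corresponds to the repeat $l$, and let $l'<l$ be the preceding service of the node $i_l$. Put $\pi(i)=i_l$, $p_i=s_{l'}$ and $q_i=s_l$. Since $\hat z_i^{\,k}=\hat z_i^{\,l-1}$ and $\hat z_{i_l}^{\,l-1}=z_{i_l}(s_{l'})$, inequality \eqref{match} is the TOD rule in slot $l$.

The nonempty intervals attached to a served node lie between distinct pairs of its consecutive services, or after its last service. An unserved node carries only one interval. Hence the sets are disjoint.
\end{proof}

On the sensor side the input is absolutely continuous, and Lemma \ref{lem:match} yields inequalities of Jensen type.

\begin{lem}\label{lem:sensor}
Let $\tau^s+(N-1)h^s\le\vt_1<\dots<\vt_p$, where $p\ge1$, and put
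$$
E=\big(r^s(\vt_p)-a^s(\vt_1)\big)\int_{a^s(\vt_1)}^{r^s(\vt_p)}|\dot y(s)|_Q^2\,ds .
$$
Then
\begin{gather}
|\eps(\vt_p)|_Q^2\le E,\label{sa}\\
\sum_{i}\Var_1\big(\tilde y_i(\vt_1),\dots,\tilde y_i(\vt_p)\big)^2\le E,\label{sb}\\
\sum_{i}\Var_1\big(0,\eps_i(\vt_1),\dots,\eps_i(\vt_p),0\big)^2\le4E.\label{sc}
\end{gather}
\end{lem}

\begin{proof}
We omit the superscript $s$. Apply Lemma \ref{lem:match} with $k=k(\vt_1)$, and for $c\ge s_k$ set
$$
\lambda_i(c)=\int_{p_i}^{q_i}\|\dot y_{\pi(i)}\|\,ds+\int_{q_i}^{c}\|\dot y_i\|\,ds .
$$
Then $\|\hat y_i^{\,k}-y_i(c)\|\le\lambda_i(c)$, and $\|y_i(c')-y_i(c)\|\le\lambda_i(c')-\lambda_i(c)$ for $c'\ge c$. The two intervals of integration have total length at most $c-a(\vt_1)$. The Cauchy--Schwarz inequality and the disjointness in Lemma \ref{lem:match} therefore give
\begin{equation}\label{lambda}
\sum_i\lambda_i(r(\vt_p))^2\le E .
\end{equation}

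Fix $i$ and write $\lambda_m=\lambda_i(r(\vt_m))$ for short. If at time $\vt_m$ the receiver holds for node $i$ a packet with number $l>k$, put $\beta_m=\lambda_i(s_l)$. Otherwise put $\beta_m=0$. In the latter case $\tilde y_i(\vt_m)=\hat y_i^{\,k}$, because the packets $0,\dots,k$ have all arrived. The number of the held packet never decreases, so $\beta_m$ is nondecreasing and
\begin{gather*}
\|\tilde y_i(\vt_{m+1})-\tilde y_i(\vt_m)\|\le\beta_{m+1}-\beta_m,\qquad
\|\eps_i(\vt_m)\|\le\lambda_m-\beta_m,\\
\|\eps_i(\vt_{m+1})-\eps_i(\vt_m)\|\le(\beta_{m+1}-\beta_m)+(\lambda_{m+1}-\lambda_m).
\end{gather*}
Thus $\|\eps_i(\vt_p)\|$ and the variation in \eqref{sb} are at most $\lambda_p$. The variation in \eqref{sc} is at most
$$
(\lambda_1-\beta_1)+(\beta_p-\beta_1)+(\lambda_p-\lambda_1)+(\lambda_p-\beta_p)\le2\lambda_p .
$$
All three claims now follow from \eqref{lambda}.
\end{proof}

The input $u=K\tilde y$ of the actuator link is piecewise constant, and different actuators sample it at different instants. The norm of $K$ therefore cannot be applied to the vector of their increments. The next lemma, proved in Appendix \ref{app:RM}, shows that only a logarithmic factor is lost.

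\begin{lem}\label{lem:RM}
Let $K^TWK\le\rho Q$ with $\rho>0$. Let $f(0),\dots,f(p)$ be vectors partitioned like $y$, and let $\nu\ge1$ be an integer with $\nu\ge\min\{N,p\}$. Then
$$
\sum_{j=1}^M\Var_2\big((Kf)_j\big)^2\le\rho L_\nu^2\sum_{i=1}^N\Var_1(f_i)^2 .
$$
\end{lem}

From now on let $\nu=\min\{N,2M+2\}$, and define
\begin{equation}\label{gamma}
\begin{aligned}
\gamma_e&=\theta\,\big[(N-2)h^s+\ell\big],\\
\gamma_w&=\Theta\,\min\Big\{2L_\nu^2\Theta,\ \big(\sqrt\Theta+8L_\nu\sqrt\theta\big)^2\Big\},\qquad
\gamma=\gamma_e+\rho\gamma_w .
\end{aligned}
\end{equation}
Without actuator link we set $\gamma_w=0$, and all terms and conditions involving $w$, $W$ or $\rho$ are dropped.

\begin{lem}\label{lem:IQC}
If $K^TWK\le\rho Q$, then for all $\alpha\ge0$ and $\bar t\ge\tau_*$,
\begin{equation}\label{IQC}
\int_{\tau_*}^{\bar t}\ex^{2\alpha t}\big(|e(t)|_Q^2+|w(t)|_W^2\big)dt
\le\gamma\,\ex^{2\alpha\tau_*}\int_0^{\bar t}\ex^{2\alpha s}|\dot y(s)|_Q^2\,ds .
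\end{equation}
\end{lem}

\begin{proof}
For $t\ge\tau_*$ let $I(t)=[t-\tau_*,t-\eta_m]$, an interval of length $\Theta$, and let $J(t)=\int_{I(t)}|\dot y|_Q^2\,ds$. Without actuator link put $a^a(t)=t$. By \eqref{window}, every $\vt\in[a^a(t),r^a(t)]$ satisfies $\vt\ge\tau^s+(N-1)h^s$ and $[a^s(\vt),r^s(\vt)]\subset I(t)$.

\emph{Step 1: the error $e$.} Let $\vt=r^a(t)$. By \eqref{window} and \eqref{d} we have $r^s(\vt)-a^s(\vt)\le\theta$, so \eqref{sa} with $p=1$ gives
$$
|e(t)|_Q^2\le\theta\int_{a^s(\vt)}^{r^s(\vt)}|\dot y(s)|_Q^2\,ds .
$$
Suppose that $s$ lies in this range of integration and strictly between the sensor slot instants $s_{j-1}$ and $s_j$. Then $r^s(\vt)\ge s_j$ and $k^s(\vt)-N+1\le j-1$. By \eqref{window},
$$
s_j+\eta^s\le\vt<s_{j+N-2}+\tau^s\le s_j+(N-2)h^s+\tau^s .
$$
Since $t-\vt\in[\eta^a,\tau^a]$, the times $t$ for which a given $s$ occurs lie in an interval of length $(N-2)h^s+\ell$. They also satisfy $s\le t\le s+\tau_*$. Fubini's theorem gives the part of \eqref{IQC} that concerns $e$, with constant $\gamma_e$.

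\emph{Step 2: reduction of $w$ to increments of $u$.} Fix $t$, write $r=r^a(t)$, and apply Lemma \ref{lem:match} to the actuator link with $k=k^a(t)$. For each $j$, either $\tilde u_j(t)=\hat u_j^{\,k}$, or $\tilde u_j(t)=u_j(s^a_l)$ for some $l>k$ with $s_l^a\le r$. In the second case redefine $p_j=q_j=s_l^a$. This only shrinks the sets of Lemma \ref{lem:match}, so they remain disjoint.

Let $Z\subset[a^a(t),r]$ consist of $r$ and all the $p_j,q_j$. It has at most $2M+1$ points. On functions $v$ defined on $Z$ consider the seminorm $\mathcal N$ given by
$$
\mathcal N(v)^2=\sum_{j=1}^M\Big(\|v_{\pi(j)}(q_j)-v_{\pi(j)}(p_j)\|+\|v_j(r)-v_j(q_j)\|\Big)^2 .
$$
By \eqref{match} and by disjointness, respectively,
\begin{equation}\label{N}
|w(t)|_W\le\mathcal N(u),\qquad \mathcal N(v)^2\le2\sum_j\Var_2(v_j|_Z)^2 .
\end{equation}
Lemma \ref{lem:RM} and \eqref{sb}, applied to $f=\tilde y|_Z$, now give
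\begin{equation}\label{w1}
|w(t)|_W^2\le2\rho L_\nu^2\,\Theta J(t).
\end{equation}

\emph{Step 3: a second bound on $w$.} On $Z$ we have $u=Ky\circ r^s+K\eps$. The function $r^s$ is nondecreasing, so disjoint intervals $(p,q]$ give disjoint intervals $(r^s(p),r^s(q)]$. Bounding increments by integrals and arguing as for \eqref{lambda}, we obtain
$$
\mathcal N(Ky\circ r^s)^2\le\Theta\int_{I(t)}|K\dot y|_W^2\,ds\le\rho\,\Theta J(t).
$$
Split $Z$ into the consecutive blocks $Z_m=\{\vt\in Z:\ m\theta\le r^s(\vt)<(m+1)\theta\}$, ignoring empty ones. For a function $v$ on $Z$ let $v^m$ be the sequence $(0,v|_{Z_m},0)$. The square of an increment between two different blocks is at most twice the sum of the squared norms of its end values, and these are increments of the padded sequences. Along an increasing subsequence, each block is entered and left at most once. Hence
$$
\Var_2(v_j|_Z)^2\le2\sum_m\Var_2(v_j^m)^2 .
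$$
For $\vt\in Z_m$ the interval $[a^s(\vt),r^s(\vt)]$ lies in $I_m=I(t)\cap[(m-1)\theta,(m+1)\theta]$. Almost every point belongs to at most two of the $I_m$. By \eqref{N}, Lemma \ref{lem:RM} and \eqref{sc},
$$
\mathcal N(K\eps)^2\le4\rho L_\nu^2\sum_m4\cdot2\theta\int_{I_m}|\dot y|_Q^2\,ds\le64\rho L_\nu^2\,\theta J(t).
$$
Therefore $|w(t)|_W^2\le\rho(\sqrt\Theta+8L_\nu\sqrt\theta)^2J(t)$.

Together with \eqref{w1}, this says that $|w(t)|_W^2\le\rho\gamma_wJ(t)/\Theta$. Another application of Fubini's theorem completes the proof.
\end{proof}

Lemma \ref{lem:IQC} accounts for both protocols. For the delay $\tau(t)$ we take the usual functional for interval delays, which is also the continuous part of the functional in \cite{LFH}:
\begin{equation}\label{V}
\begin{aligned}
V(t)={}&|x(t)|_P^2+\int_{t-\eta_m}^t\ex^{2\alpha(s-t)}|x(s)|_{S_0}^2ds
+\int_{t-\tau_M}^{t-\eta_m}\ex^{2\alpha(s-t)}|x(s)|_{S_1}^2ds\\
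&+\eta_m\int_{-\eta_m}^0\int_{t+\mu}^t\ex^{2\alpha(s-t)}|\dot x(s)|_{R_0}^2ds\,d\mu\\
&+\ell\int_{-\tau_M}^{-\eta_m}\int_{t+\mu}^t\ex^{2\alpha(s-t)}|\dot x(s)|_{R_1}^2ds\,d\mu .
\end{aligned}
\end{equation}
For $\xi=\col\{x_0,x_1,x_2,x_3,e,w,\omega\}$ and $\zeta=\col\{x_1-x_2,x_2-x_3\}$, define the matrix $\Xi$ and the symmetric matrices $\Phi$, $H$, $\Sigma$ by
\begin{equation}\label{matrices}
\begin{aligned}
\Xi\xi&=Ax_0+BKCx_2+BKe+Bw+D\omega,\\
\Phi&=\begin{bmatrix}R_1&S_{12}\\ {*}&R_1\end{bmatrix},\qquad
H=\eta_m^2R_0+\ell^2R_1+\gamma\,\ex^{2\alpha\tau_*}C^TQC,\\
\xi^T\Sigma\xi&=2x_0^TP\Xi\xi+x_0^T(S_0+2\alpha P)x_0\\
&\quad-\ex^{-2\alpha\eta_m}\big[x_1^T(S_0-S_1)x_1+|x_0-x_1|_{R_0}^2\big]\\
&\quad-\ex^{-2\alpha\tau_M}\big[|x_3|_{S_1}^2+\zeta^T\Phi\zeta\big]-|e|_Q^2-|w|_W^2-b|\omega|^2 .
\end{aligned}
\end{equation}
Let $\Sigma_i$ and $\Xi_i$ be obtained by setting $e_i=0$, that is, by deleting the corresponding rows and columns of $\Sigma$ and columns of $\Xi$. We can now state the main result. Its proof is in Appendix \ref{app:main}.

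\begin{thm}\label{thm:main}
Let the links satisfy \eqref{timing} and \eqref{d}, and let $\alpha>0$ and $\rho>0$ be given. Suppose that there are a scalar $b>0$, positive definite matrices $P$, $S_0$, $S_1$, $R_0$, $R_1$, $Q_1,\dots,Q_N$, $W_1,\dots,W_M$ and a matrix $S_{12}$ satisfying the LMIs
\begin{equation}\label{LMI}
\Phi\ge0,\qquad K^TWK\le\rho Q,\qquad
\begin{bmatrix}\Sigma_i&\Xi_i^TH\\ {*}&-H\end{bmatrix}<0,\quad i=1,\dots,N .
\end{equation}
Let each link run RR, or TOD with the weights $Q_i$ (sensors) and $W_j$ (actuators). Then the NCS \eqref{plant}, \eqref{controller} is ISS with decay rate $\alpha$, and for $t\ge\tau_*$
\begin{equation}\label{bound}
V(t)\le\ex^{-2\alpha(t-\tau_*)}\Big[V(\tau_*)+\gamma\int_0^{\tau_*}\ex^{2\alpha s}|\dot y(s)|_Q^2ds\Big]+\frac b{2\alpha}\Delta(t)^2 .
\end{equation}
If \eqref{LMI} holds with $\alpha=0$, these conclusions hold for some $\alpha>0$.
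\end{thm}

\begin{rk}
The LMIs \eqref{LMI} are affine in $(A,B,D)$, and Lemma \ref{lem:IQC} does not involve these matrices. If they vary measurably in a polytope, it is therefore enough to satisfy \eqref{LMI} at its vertices with common decision variables. Without actuator link, the theorem also covers the dynamic controller $\dot x_c=A_cx_c+B_c\tilde y$, $u=C_cx_c+D_c\tilde y$: append $x_c$ to the state, replace $B$ by $\col\{BD_c,B_c\}$ and take $K=I$.
\end{rk}

\section{ISS without actuator scheduling}\label{sec:compare}

In this section there is no actuator link, so $\eta_m=\eta^s$ and $\tau_M=\tau^s$. We first recall the conditions of \cite{LFH}, writing $\bar Q_i$ for their weights. Put $m=N-1$ and $\beta=2\alpha\ell$. Both theorems of \cite{LFH} require $\Phi\ge0$ and the $N$ block LMIs in \eqref{LMI}, with the replacements
\begin{equation}\label{replace}
\begin{aligned}
Q_i\ &\longrightarrow\ (U_i-\beta\bar Q_i)/\ell&&\text{in }\Sigma,\\
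\gamma\,\ex^{2\alpha\tau_*}Q_i\ &\longrightarrow\ \ell G_i&&\text{in }H .
\end{aligned}
\end{equation}
In the \emph{TOD conditions} \cite[Theorem 3.2]{LFH}, the matrices $\bar Q_i,U_i,G_i>0$ are related by
\begin{equation}\label{old}
\begin{bmatrix}U_i-\frac{1-\beta}m\bar Q_i&\bar Q_i\\ {*}&\bar Q_i-\ex^{-2\alpha\tau_M}G_i\end{bmatrix}<0 .
\end{equation}
In the \emph{RR conditions} \cite[Theorem 5.2]{LFH}, they are related by
$$
U_i=\bar Q_i/m,\qquad G_i=m\,\ex^{2\alpha\tau_M+(m-1)\beta}\bar Q_i .
$$

\begin{cor}\label{cor:compare}
Let $N\ge2$ and $\alpha>0$, and suppose that there is no actuator link. Assume that either
\begin{itemize}
\item[(a)] the TOD conditions of \cite{LFH} hold, with arbitrary disordering subject to \eqref{timing}, or
\item[(b)] the RR conditions of \cite{LFH} hold, and the link is in-order.
\end{itemize}
Then \eqref{LMI} holds with the same $\alpha,b,P,S_0,S_1,R_0,R_1,S_{12}$ and with $Q_i=c\,\bar Q_i$ for a scalar $c>0$. Hence the NCS is ISS with decay rate $\alpha$, both under RR and under TOD with the weights $\bar Q_i$. If the conditions hold with $\alpha=0$, the NCS is ISS with some positive rate.
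\end{cor}

\begin{proof}
Let $\alpha\ge0$ and take $h^s=\ell$, which is always admissible. Then $\ex^{2\alpha\tau_*}=\ex^{2\alpha\tau_M+m\beta}$. A smaller $h^s$ only decreases $\gamma$ and $\tau_*$. The block LMI is equivalent to $\Sigma_i+\Xi_i^TH\Xi_i<0$. In view of \eqref{replace}, it suffices to find $c>0$ with
\begin{equation}\label{need}
c\,\bar Q_i\ge(U_i-\beta\bar Q_i)/\ell,\qquad \gamma\,\ex^{2\alpha\tau_M+m\beta}c\,\bar Q_i\le\ell G_i .
\end{equation}
The diagonal blocks of the LMIs of \cite{LFH} give $U_i>\beta\bar Q_i$ for every $i$. So the first inequality in \eqref{need} forces $c>0$.

(a) With $d^s=\ell$ we have $\gamma=Nm\ell^2$. Take $c=(1-N\beta)/(m\ell)$. By \eqref{old}, $U_i<(1-\beta)\bar Q_i/m$, which gives the first inequality in \eqref{need}. Evaluating \eqref{old} on vectors of the form $\col\{mv,v\}$ gives
$$
\ex^{-2\alpha\tau_M}G_i>m^2U_i+\big(2m+1-m(1-\beta)\big)\bar Q_i\ge N\bar Q_i .
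$$
The second inequality follows, because $(1-N\beta)\ex^{m\beta}\le1$.

(b) With $d^s=0$ we have $\gamma=m^2\ell^2$. Take $c=(1-m\beta)/(m\ell)$. The first inequality in \eqref{need} is then an equality. The second reduces to $(1-m\beta)\ex^\beta\le1$, which holds since $m\ge1$.
\end{proof}

The decay rate and the disturbance term in \eqref{bound} coincide with those of \cite{LFH}; the transient constant is different. The converse implication fails by a wide margin. In Example 1 below, the delay range certified by \cite{LFH} is less than $1/(N-1)$, while the range certified by Theorem \ref{thm:main} stays bounded away from zero.

\section{ISS for large $N$: sharp orders}\label{sec:order}

We now ask whether the factor $L_\nu$ in \eqref{gamma} belongs to the system or to the method. Let $\mathcal P_N$ be the class of systems \eqref{plant}, \eqref{controller}, of any dimension, with $M=N$ and
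$$
|A|\le2,\qquad |B|,|C|,|D|,|K|\le1,\qquad (A+BKC)+(A+BKC)^T\le-2I .
$$
All TOD weights are identity matrices.

Fix an architecture: with or without actuator link, and with in-order or arbitrary delivery. Call a pair $(h,\delta)$ \emph{tolerated} if every system in $\mathcal P_N$ is ISS, for every assignment of TOD and RR to the links, when the links are subject to $s_{k+1}-s_k\le h$ and $0\le t_k-s_k\le\delta$. Put
\begin{align*}
h_N^*&=\sup\{h:\ (h,0)\text{ is tolerated}\},\\
\delta_N^*&=\sup\{\delta:\ (h,\delta)\text{ is tolerated for some }h>0\}.
\end{align*}

\begin{thm}\label{thm:order}
Let $N$ be so large that $L_N>2$, and let $T_N=\artanh(2/L_N)$. With arbitrary delivery, $(h,\delta)$ is tolerated if
$$
Nh+\delta\le\frac1{21}\quad\text{(sensor link only)},\qquad
Nh+\delta\le\frac1{60L_N}\quad\text{(both links)}.
$$
Moreover, $h_N^*$ and $\delta_N^*$ lie in the following intervals:
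$$
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|c|c|c}
&h_N^*&\delta_N^*,\ \text{in-order}&\delta_N^*,\ \text{arbitrary delivery}\\ \hline
\text{sensor link only}&\big[\frac1{21N},\frac2N\big]&\big[\frac1{21},2\big]&\big[\frac1{21},2\big]\\ \hline
\text{both links}&\big[\frac1{60NL_N},\frac{T_N}N\big]&\big[\frac1{60},2\big]&\big[\frac1{60L_N},T_N\big]
\end{array}
$$
The lower bounds are certified by the LMIs \eqref{LMI}. The upper bounds hold for each assignment of protocols separately.
\end{thm}

Since $T_N\sim2/L_N\sim\pi/\ln N$, the ratio of the endpoints of each interval remains bounded as $N\to\infty$.

\begin{proof}
The upper bounds are established in Examples 1 and 2 of Section \ref{sec:examples}. For the lower bounds, we first show that \eqref{LMI} is feasible on $\mathcal P_N$, with $\alpha=0$ and $\rho=1$, whenever
\begin{equation}\label{small}
\eta_m^2+\ell^2+\gamma_e+\gamma_w\le\frac1{216}.
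\end{equation}
Take $P=I$, $S_0=S_1=I/4$, $S_{12}=0$ and $b=6$, and let each of $R_0,R_1,Q,W$ be $6I$. Then $\Phi\ge0$, $K^TWK\le Q$ and $H\le I/36$. Write $\Xi\xi=(A+BKC)x_0+v$ and
$$
\sigma=|x_0-x_1|^2+|x_1-x_2|^2+|e|^2+|w|^2+|\omega|^2 .
$$
We have
$$
|v|^2\le5\sigma,\qquad 2x_0^T\Xi\xi\le-|x_0|^2+|v|^2,\qquad |\Xi\xi|^2\le18|x_0|^2+2|v|^2 .
$$
Consequently
$$
\xi^T(\Sigma+\Xi^TH\Xi)\xi\le-\tfrac14|x_0|^2-\tfrac14|x_3|^2-\big(6-\tfrac{95}{18}\big)\sigma ,
$$
which is negative for $\xi\ne0$. This proves feasibility.

Each link satisfies \eqref{timing} with $\eta=0$ and $\tau=h+\delta$. Thus $\eta_m=0$, $\ell\le\Theta$ and $\gamma_e\le\Theta^2$. There are three cases.

With the sensor link only, $\Theta=Nh+\delta$. The left side of \eqref{small} is at most $2\Theta^2$, which is below $1/216$ if $\Theta\le1/21$.

With both links, $\Theta=2(Nh+\delta)$. By the first term of the minimum in \eqref{gamma}, the left side is at most $4L_N^2\Theta^2$. This is at most $1/225$ if $Nh+\delta\le1/(60L_N)$.

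With both links in-order, $\theta\le Nh$. By the second term of the minimum, the left side is at most $4\Theta^2+128L_N^2Nh\,\Theta$. For $\delta=1/60$ and $h=c/(NL_N^2)$, this tends to $1/225$ as $c\to0$, uniformly in $N$. So \eqref{small} holds for a small absolute constant $c>0$.
\end{proof}

\section{Examples}\label{sec:examples}

In Examples 1 and 2 the nodes are scalar and numbered $0,\dots,N-1$, $B=C=D=I$ and $\omega=0$. A nonzero periodic solution then rules out ISS. Registers are initialized with the left limits at $t=0$ of the periodic receiver signals.

\subsection{Example 1: $N$ integrators}

Let $A=0$ and $K=-I$. This system belongs to $\mathcal P_N$.

Without actuator link and delays, take $s_k=2k/N$ and serve the nodes cyclically. Let $x_i$ be the triangular wave with slopes $\pm1$ and extreme values $\pm1$, attained at the instants $2i/N+2\Z$. Node $i$ is sampled exactly at these instants, so $\dot x_i=-\tilde y_i$. The error of a node equals the time since its last service, so the cyclic order also obeys TOD. Hence $h_N^*\le2/N$ in this architecture.

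Next, for any $h>0$, take a grid of step at most $h$ that contains the even integers. Let each link serve all its nodes at every grid instant, cyclically under RR and by decreasing error under TOD. Deliver each sensor packet at the first even integer not preceding its sampling instant, and deliver actuator packets at once. The links are in-order, and $\tilde u(t)=-x(2k)$ on $[2k,2k+2)$. Thus $x(2k+2)=-x(2k)$, and $\delta_N^*\le2$ in all architectures.

Finally, consider the conditions of \cite{LFH} for this plant. For $j\ne i$, the diagonal entry of $\Sigma_i+\Xi_i^TH\Xi_i$ that corresponds to $e_j$ gives $\ell^2G_j<U_j$ after the replacements \eqref{replace}. Both sets of conditions imply $G_j\ge(N-1)^2U_j$; for TOD see the proof of Corollary \ref{cor:compare}. They therefore require $h+\delta=\ell<1/(N-1)$. Theorem \ref{thm:main} certifies, for instance, $\delta=1/42$ with $h=1/(42N)$, with disordering.

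\subsection{Example 2: a discrete Hilbert transform in the loop}

Let $A=-2I$ and $K_{ji}=-\kappa_N(j-i)$. Matrices of Hilbert type are the classical extremal examples for the Rademacher--Menshov inequality and for triangular truncation; see \cite{Mat} for the latter. The matrix $K$ is orthogonal (Appendix \ref{app:RM}, Step 1), so the system belongs to $\mathcal P_N$. Note that the plant is stable and that the loop gain is only $1/2$.

Write $L=L_N>2$, $T=T_N$ and $g=T/N$. Let $\chi(t)=(-1)^{\lfloor t/T\rfloor}$ and
$$
\psi(t)=(1+L/2)\ex^{-2t}-L/2,\qquad 0\le t\le T .
$$
The function $\psi$ decreases from $\psi(0)=1$ to $\psi(T)=-1$, since $\tanh T=2/L$. Extend it by $\psi(t+T)=-\psi(t)$. Then $\dot\psi=-2\psi-L\chi$ almost everywhere, so the signals
\begin{equation}\label{orbit}
x_i(t)=\psi(t-ig),\qquad \tilde y_i(t)=\chi(t-ig),\qquad \tilde u_i(t)=-L\chi(t-ig)
\end{equation}
satisfy \eqref{plant}. We show that the links can produce these register values in two ways.

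\emph{No delays.} Let both links have slots $s_k=kg$ and serve node $k\bmod N$. Node $j$ is then served at the instants $t=jg+nT$. At such an instant $x_j(t)=(-1)^n=\tilde y_j(t)$. For $|p|<N$ the sign of $\kappa_N(p)$ is $\chi(pg)$, and $|\kappa_N|$ is $N$-periodic. Hence
$$
u_j(t)=-\sum_i\kappa_N(j-i)\,\chi\big((j-i)g+nT\big)=-(-1)^nL=\tilde u_j(t).
$$
Thus \eqref{orbit} is a periodic solution under RR.

The same service order obeys TOD on both links. The served sensor has error $2$, and no sensor error exceeds $2$ because $|\psi|\le1$. The served actuator has error $2L$, and no actuator error exceeds $2L$ because $|u_i|\le L$ at all times. Therefore $h_N^*\le T_N/N$.

\emph{Fast sampling with disordering.} For any $h>0$, choose an integer $q\ge1$ with $g/q\le h$. Let both links serve all nodes at every multiple of $g/q$, as in Example 1. On both links, deliver each packet of node $i$ at the first instant of $ig+T\Z$ not preceding its sampling instant. All delays are less than $T$. The receiver register of node $i$ changes only at the instants $ig+nT$, and it then takes the sample of that instant. So \eqref{orbit} is again a solution, and $\delta_N^*\le T_N$. Under RR, simultaneous slots are not needed: the equidistant slots $s_k=kg/(qN+1)$ also serve node $i$ at the instants $ig+nT$.

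\subsection{Example 3: the cart-pendulum}

For an uncertain cart-pendulum with $N=4$ sensors, \cite[Table 2]{LFH} reports the following largest values of $\tau_M$ for $\eta_m=0$ and $\eta_m=0.01$: $0.003$ and $0.012$ under TOD, and $0.006$ and $0.015$ under RR. We have not recomputed these values. Given their feasibility, Corollary \ref{cor:compare}(b) raises the in-order TOD values to $0.006$ and $0.015$. Corollary \ref{cor:compare}(a) shows that $0.003$ and $0.012$ remain valid under disordering.

\section{Conclusions}

We have obtained LMI conditions for ISS of linear plants under static output feedback with TOD or RR scheduling of both sensors and actuators, large delays and packet disordering. They contain the conditions of \cite{LFH}. On the class $\mathcal P_N$ they give the correct order in $N$ of the allowable delay-free transmission interval and of the allowable delay under fast sampling.

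The absolute constants have not been optimized, and one question of order remains open. For two in-order links and a small fixed delay bound, we have shown that $h$ of order $1/(N\log^2N)$ is sufficient, but only that $h=O(1/(N\log N))$ is necessary. Packet losses, quantization, and a single network shared by sensors and actuators are not covered.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $t\ge\tau_*$ let
$$
\xi(t)=\col\{x(t),x(t-\eta_m),x(t-\tau(t)),x(t-\tau_M),e(t),w(t),\omega(t)\},
$$
so that $\dot x=\Xi\xi$ by \eqref{closed}. Jensen's inequality gives
$$
\eta_m\int_{t-\eta_m}^t|\dot x|_{R_0}^2ds\ge|x(t)-x(t-\eta_m)|_{R_0}^2 .
$$
The reciprocally convex inequality \cite{PKJ} states that, if $\Phi\ge0$ and $0<\mu<1$, then
$$
\mu^{-1}|\zeta_1|_{R_1}^2+(1-\mu)^{-1}|\zeta_2|_{R_1}^2\ge\zeta^T\Phi\zeta,\qquad \zeta=\col\{\zeta_1,\zeta_2\}.
$$
Combined with Jensen's inequality on the two sides of $t-\tau(t)$, it gives
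$$
\ell\int_{t-\tau_M}^{t-\eta_m}|\dot x|_{R_1}^2ds\ge\zeta^T\Phi\zeta .
$$
When $\tau(t)$ is an endpoint of $[\eta_m,\tau_M]$, this is Jensen's inequality itself. Differentiating \eqref{V} and using these bounds, we find for almost all $t\ge\tau_*$
$$
\dot V+2\alpha V+\gamma\,\ex^{2\alpha\tau_*}|\dot y|_Q^2-|e|_Q^2-|w|_W^2-b|\omega|^2
\le\xi^T(\Sigma+\Xi^TH\Xi)\xi .
$$
Some block $e_i(t)$ is zero, so the right side is nonpositive by the Schur complement of the $i$th block LMI in \eqref{LMI}. Multiply by $\ex^{2\alpha t}$, integrate from $\tau_*$, and apply Lemma \ref{lem:IQC}. The result is
$$
\ex^{2\alpha t}V(t)\le\ex^{2\alpha\tau_*}V(\tau_*)
+\gamma\,\ex^{2\alpha\tau_*}\int_0^{\tau_*}\ex^{2\alpha s}|\dot y|_Q^2ds
+b\int_{\tau_*}^t\ex^{2\alpha s}|\omega|^2ds ,
$$
which implies \eqref{bound}.

It remains to treat the initial interval and the registers. Every register block holds either its initial value or a past sample of the input of its link. Hence
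$$
|X(t)|\le c_1\Big(|X_0|+\max_{[0,t]}|x|\Big),
$$
with $c_1$ independent of the timing. By Gronwall's inequality, $|X(t)|$ and, almost everywhere, $|\dot x(t)|$ are at most $c_2(|X_0|+\Delta(t))$ on $[0,\tau_*]$. This bounds the bracket in \eqref{bound} by $c_3(|X_0|^2+\Delta(\tau_*)^2)$. Since $V\ge|x|_P^2$, the ISS estimate follows for $x$ at all times, and for $X$ on $[0,\tau_*]$.

Now consider either link at a time $t\ge\tau+(n-1)h$. By Lemma \ref{lem:match}, each block of $\hat z(t)$ and of $\hat z^{\,k(t)}$ has norm at most $3\sup_{[a(t),t]}\max_j\|z_j\|$. The same bound holds for $\tilde z_i(t)$, which is either $\hat z_i^{\,k(t)}$ or a sample taken in $[a(t),t]$. Applying this to the two links in turn gives
$$
|X(t)|\le c_4\max_{[t-\tau_*,t]}|x|,\qquad t\ge\tau_* ,
$$
and the ISS estimate extends to $X$.

Finally, the LMIs that depend on $\alpha$ are strict and continuous in $\alpha$. If they hold at $\alpha=0$, they hold for small $\alpha>0$. \qed

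\section{Proof of Lemma \ref{lem:RM}}\label{app:RM}

For scalar nodes that jump once, the lemma with an unspecified constant $O(\log\nu)$ is essentially \cite[Lemma 13]{LL}, which is proved by dyadic decomposition. We use instead the skew-circulant Fourier basis. This basis and the constant $L_\nu$ also appear in Mathias' work on triangular Schur multipliers \cite{Mat}.

\emph{Step 1: the kernel.} Write $\kappa=\kappa_\nu$, $L=L_\nu$ and $\phi_m=(2m+1)\pi/\nu$ for $m=0,\dots,\nu-1$. The identity $\sum_{m=0}^{\nu-1}\sin((2m+1)x)=\sin^2(\nu x)/\sin x$ and the symmetry $\phi_{\nu-1-m}=2\pi-\phi_m$ give, for every integer $p$,
\begin{equation}\label{fourier}
\frac1\nu\sum_m\sin\big((p+\tfrac12)\phi_m\big)=\kappa(p),\qquad
\sum_m\cos\big((p+\tfrac12)\phi_m\big)=0 .
\end{equation}
The vectors $F_m=\nu^{-1/2}(\ex^{\mathrm iq\phi_m})_{q=1}^\nu$ form an orthonormal basis of $\mathbb C^\nu$. By \eqref{fourier}, the matrix with entries $\kappa(q-q')$ equals $\sum_m(-\mathrm i\,\ex^{\mathrm i\phi_m/2})F_mF_m^*$. It is therefore orthogonal, as was used in Example 2.

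Define
$$
\Lambda=\sum_m2\sin(\phi_m/2)F_mF_m^*>0,\qquad G=\Lambda^{-1}.
$$
These matrices are real, by the same symmetry. From \eqref{fourier} and \eqref{L},
$$
\Lambda_{qq'}=\kappa(q-q')-\kappa(q-q'-1),\qquad G_{qq}=L/2 .
$$

\emph{Step 2: an inequality for intervals.} Let $\mathcal I$ be a family of disjoint integer intervals in $\{1,\dots,\nu\}$, and let $v\in\R^\nu$. We claim that
\begin{equation}\label{interval}
\sum_{I\in\mathcal I}\Big(\sum_{q\in I}v_q\Big)^2\le2L\,v^TGv .
\end{equation}
Let $1_I$ be the indicator vector of $I=\{q_1,\dots,q_2\}$. Telescoping gives
$$
(\Lambda1_I)_q=\kappa(q-q_1)-\kappa(q-q_2-1).
$$
Since $|\kappa|$ is $\nu$-periodic, $\sum_q|(\Lambda1_I)_q|\le2L$. The intervals are disjoint, so the symmetric matrix $(1_I^T\Lambda1_{I'})_{I,I'\in\mathcal I}$ has absolute row sums at most $2L$. Its norm is thus at most $2L$.

Put $c_I=1_I^Tv$ and $\varphi=\sum_Ic_I1_I$. Then
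$$
\Big(\sum_Ic_I^2\Big)^2=(\varphi^Tv)^2\le(\varphi^T\Lambda\varphi)(v^TGv)\le2L\Big(\sum_Ic_I^2\Big)v^TGv ,
$$
which proves \eqref{interval}.

\emph{Step 3: one jump per node.} Replacing $f$ by $Q^{1/2}f$ and $K$ by $\rho^{-1/2}W^{1/2}KQ^{-1/2}$, we may assume that all weights are identities, $\rho=1$ and $|K|\le1$.

Suppose that each $f_i$ changes its value at most once. Then $f$ has at most $\min\{N,p\}\le\nu$ nonzero one-step increments. List them chronologically and pad the list with zeros, to obtain $b_1,\dots,b_\nu$. These vectors are supported on disjoint sets of nodes. They are therefore orthogonal, and $\sum_q|b_q|^2=\sum_i\Var_1(f_i)^2$.

For each $j$, the increments that realize $\Var_2((Kf)_j)$ are sums of the $(Kb_q)_j$ over disjoint intervals of indices $q$. These intervals depend on $j$, but $G$ does not. Applying \eqref{interval} to every scalar coordinate and summing, we obtain
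\begin{align*}
\sum_j\Var_2\big((Kf)_j\big)^2&\le2L\sum_{q,q'}G_{qq'}(Kb_q)^TKb_{q'}\\
&\le2L\sum_{q,q'}G_{qq'}\,b_q^Tb_{q'}=L^2\sum_q|b_q|^2 .
\end{align*}
The second inequality holds because $G$ and the matrix with entries $b_q^T(I-K^TK)b_{q'}$ are both positive semidefinite.

\emph{Step 4: the general case.} Let $v_i=\Var_1(f_i)$ and $\Delta_i(l)=f_i(l)-f_i(l-1)$. Construct a random sequence $f'$ with $f'(0)=f(0)$ as follows. If $v_i=0$, let $f_i'$ be constant. Otherwise choose, independently for each $i$, a step $l$ with probability $|\Delta_i(l)|/v_i$, and let $f_i'$ make the single jump $v_i\Delta_i(l)/|\Delta_i(l)|$ at that step.

Then $\mathbb Ef'=f$ and $\Var_1(f_i')=v_i$, and Step 3 applies to every realization of $f'$. The map $f\mapsto\sum_j\Var_2((Kf)_j)^2$ is convex, so Jensen's inequality completes the proof. \qed

\end{document}
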